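# Exact Prediction of Random Unknowns via the h-Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The h-confidence of Lee and Lee (2023) predicts a random unknown by averaging the predictive likelihood over the confidence distribution of the fixed unknown. It gives exact intervals in their two examples, both of which are scale models. This paper asks which models have this property. For a future observation from a continuous natural exponential family, we prove that exactness at a single sample size forces the family to be normal or gamma. For a random effect that follows a natural exponential family and is the canonical parameter of a continuous response, only the normal–normal and gamma–gamma models are exact. Both results come from one functional equation. Nevertheless, exactness does not require a group. We construct hierarchical models in which the h-confidence is exact for both the fixed and the random unknown, although neither of its margins is a posterior under any prior.

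## 1 Introduction

Interval prediction of a random unknown must allow for the error in estimating the fixed unknowns. Fisher (1935) did so by a fiducial argument, and its modern version integrates over a confidence distribution (CD; Schweder and Hjort, 2016). Lee and Lee (2023) placed this construction in the extended likelihood framework. Their h-confidence multiplies the extended likelihood by a data-dependent modification term. Its margins are a CD for the fixed unknown and a predictive distribution (PD) for the random unknown. They gave sufficient conditions for exact coverage, and illustrated them with a future exponential observation and with an exponential random effect.

In both examples the modification term is proportional to the Jeffreys prior, so the h-confidence is an ordinary posterior in a group model. It is therefore natural to ask whether the data-dependent modification ever gives exact prediction where a prior cannot. We show that it does not in the standard exponential family models, at any sample size, but that it can outside them.

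Section 2 reviews the h-confidence and earlier work. In Section 3, we classify the exact exponential family models for a future unknown. In Section 4, we treat realized unknowns, first for location families of random effects and then for hierarchical generalized linear models (HGLMs). In Section 5, we construct exact models without a group, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Backgrounds

### 2.1 The h-confidence

Let $\theta$ be a scalar fixed unknown, $U$ a scalar random unknown, and $T$ the observed statistic, with marginal density $m_\theta(t)$. The CD has distribution function $C(\theta;t)=P_\theta(T>t)$ and density $c(\theta;t)$. We study the h-confidence

$$
c_h(\theta,u;t)=c(\theta;t)f_\theta(u\mid t)=c_0(\theta;t)f_\theta(t,u),\qquad c_0(\theta;t)=\frac{c(\theta;t)}{m_\theta(t)}. \tag{1}
$$

This form keeps the predictive likelihood $f_\theta(u\mid t)$ as the conditional law of $u$. It occurs in both examples of Lee and Lee (2023, Section 6.3), and it is the target of their approximations C1–C3. Its PD has distribution function

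$$
H(u;t)=\int P_\theta(U\le u\mid T=t)\,C(d\theta;t). \tag{2}
$$

**Definition.** The h-confidence is *marginally exact* if $H(U;T)$ is uniform on $(0,1)$ under every $\theta$. It is *conditionally exact* if $H(u;T)$ is uniform given $U=u$, for every $u$ and $\theta$.

These conditions say that all predictive intervals between fixed quantiles of the PD have their nominal coverage. The second implies the first. Intervals for $\theta$ are exact by construction.

**Example 1.** Let $T$ be the sum of $n$ exponential observations with mean $\theta$, and let $U$ be the next observation. Then $H(u;t)=1-\{t/(t+u)\}^n$, which is marginally exact (Lee and Lee, 2023, Example 3). □

**Example 2.** Let $U$ be exponential with rate $\theta$, and let $T\mid u$ be gamma with known shape and rate $u$. Then $H(u;t)$ is the distribution function of the pivot $TU$ evaluated at $tu$, which is conditionally exact (Lee and Lee, 2023, Example 4). □

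### 2.2 Existing results on exactness

Group invariance is sufficient for exact prediction (Severini et al., 2002; Lawless and Fredette, 2005). Fiducial and CD-based versions of (2) were studied by Wang et al. (2012) and Shen et al. (2018), who established asymptotic validity; see Tian et al. (2022) for a review. Noma and Schwarzer (2026) use a related construction for random effects and assess its finite-sample coverage by simulation.

The closest necessary conditions are of two kinds. Lindley (1958) showed that a fiducial distribution is a posterior only in transformed location families, which among continuous exponential families are the normal and gamma; see also Veronese and Melilli (2015). This does not answer our question, since a PD could be exact without being Bayesian, and Section 5 shows that this happens. Datta et al. (2000) and Sweeting (2008) determined when the $O(n^{-1})$ coverage error of a Bayesian PD vanishes. Such expansions do not exclude exactness at a particular $n$. We know of no earlier classification for (2) at a fixed sample size.

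## 3 Future random unknowns

Let $T$ and $U$ be independent, with densities

$$
p(t)e^{\theta t-K(\theta)}\quad\text{and}\quad q(u)e^{\theta u-L(\theta)}. \tag{3}
$$

We assume that $p$ and $q$ vanish outside open intervals $I$ and $J$, and are bounded away from zero on compact subsets of them. No smoothness is assumed. Let $\Theta$ be the natural parameter space of $T$. We assume that it has nonempty interior and that $L<\infty$ on $\Theta$.

At an endpoint of $\Theta$ that does not belong to $\Theta$, the function $C(\cdot\,;t)$ tends to $0$ or $1$. At an endpoint that belongs to $\Theta$, the CD carries the remaining mass as an atom.

**Theorem 1.** *In model (3), the h-confidence is marginally exact if and only if one of the following holds.*

*(a) $T$ and $U$ are both normal.*

*(b) For some constants $t_0,u_0$ and a sign $\epsilon$, the variables $\epsilon(T-t_0)$ and $\epsilon(U-u_0)$ are gamma with a common rate.*

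The two families in (3) need not be related. Since our assumptions are preserved by convolution, Theorem 1 covers random samples.

**Corollary 2.** *Let $Y_1,Y_2,\dots$ be independent observations from a natural exponential family as in (3). Suppose that for one pair $n,m\ge1$, the h-confidence based on $Y_1+\dots+Y_n$ is marginally exact for $Y_{n+1}+\dots+Y_{n+m}$. Then the family is normal or an affine image of a gamma family, and exactness holds for all $n$ and $m$.*

**Example 1 (continued).** Exactness survives if the exponential law is replaced by a gamma law with known shape. It fails for every $n$ for the inverse Gaussian with unknown mean, for the gamma with unknown shape and known scale, and for the truncated exponential. Within (3), the sufficient conditions of Lee and Lee (2023, Section 6.3.1) can therefore hold only in cases (a) and (b). □

## 4 Realized random unknowns

### 4.1 A criterion for exactness

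Let $U\sim f_\theta(u)$ and $T\mid u\sim k(t\mid u)$, with $\theta,u,t$ in open intervals. Write

$$
S(u,t)=P(T>t\mid u),\qquad c_1(\theta;u)=\partial_\theta P_\theta(U>u),\qquad c_2(u;t)=\partial_uS(u,t).
$$

We call the model *regular* if $f,k,c_1,c_2$ are positive and jointly continuous, $c_1(\cdot\,;u)$ and $c_2(\cdot\,;t)$ integrate to one, and $m_\theta(t)<\infty$.

By Fubini's theorem, the density $c_1c_2$ has margins $c(\theta;t)$ and $c_2(u;t)$. This is the second construction of Lee and Lee (2023, Section 6.3.2). It is always exact, but its modification term generally depends on $u$, so it does not keep the predictive likelihood.

For necessity we use a mild condition, which holds in the HGLMs of Section 4.2.

(M) For each $u$, the function $t\mapsto H(u;t)$ is nonincreasing or differentiable.

**Lemma 3.** *In a regular model, put $r(u,t)=c_2(u;t)/k(t\mid u)$. The h-confidence (1) is conditionally exact if*

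$$
\int c_0(\theta;t)f_\theta(u)\,d\theta=r(u,t)\quad\text{for every }t\text{ and almost every }u. \tag{4}
$$

*Under (M), condition (4) is also necessary.*

Condition (4) says that the factors $c_0(\cdot\,;t)$ and $k(t\mid\cdot)$ rescale the kernel $f_\theta(u)$ to have margins $c(\cdot\,;t)$ and $c_2(\cdot\,;t)$. Thus they solve a Schrödinger system (Beurling, 1960; Nutz, 2022). Uniqueness for that system gives the following theorem.

**Theorem 4.** *Consider a regular model satisfying (M), in which $\theta\in\mathbb R$ and the law of $U-\theta$ is free of $\theta$. The h-confidence is conditionally exact if and only if $\xi(T)-U$ is independent of $U$ for some increasing $C^1$ diffeomorphism $\xi$.*

So when the random effect is normal with unknown mean, exactness requires it to act additively on some scale of the response.

### 4.2 Hierarchical generalized linear models

Now suppose that

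$$
k(t\mid u)=p(t)e^{ut-\kappa(u)},\qquad f_\theta(u)=g(u)e^{\theta u-\Lambda(\theta)}, \tag{5}
$$

where $p$ and $g$ are positive and continuous on open intervals $I$ and $\Omega$, and vanish elsewhere. We assume that $\Omega$ is the natural parameter space of $p$, and that $\Theta$ is the natural parameter space of $g$ and is open. These conditions make $C(\cdot\,;t)$ increase from $0$ to $1$, and the model is regular. The choice $g=e^{-\nu\kappa}$ with known $\nu>0$ gives the conjugate HGLMs of Lee and Nelder (1996) for such responses.

**Theorem 5.** *In model (5), marginal and conditional exactness are equivalent. They hold if and only if, after affine changes of $T$, $U$ and $\theta$, one of the following holds.*

*(a) $U\sim N(\theta,\tau^2)$ and $T\mid u\sim N(u,\sigma^2)$.*

*(b) $U$ is gamma with rate $\theta$ and $T\mid u$ is gamma with rate $u$, both with fixed shapes.*

**Example 2 (continued).** The exponential random effect may be replaced by a gamma random effect with known shape. No other natural exponential family in (5) preserves exactness. □

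## 5 Exactness without a group

Theorems 1, 4 and 5 might suggest that exactness always forces a group structure. This is false. Let

$$
P_\theta(U\le u)=\Phi(u-\theta)+e(\theta,u),\qquad(\theta,u)\in\mathbb R^2, \tag{6}
$$

where $\Phi$ is the standard normal distribution function and $e$ is any smooth, compactly supported function for which $f$ and $c_1$ are positive. We do not require $e$ to be small.

**Theorem 6.** *For every family (6) and every positive continuous density $\nu_0$ on $\mathbb R$, there is a kernel $k(t\mid u)$, $t\in\mathbb R$, with the following properties.*

*(a) The model is regular, $c_2(\cdot\,;0)=\nu_0$, and the h-confidence (1) is conditionally exact.*

*(b) If $e\not\equiv0$, then neither the CD nor the PD is a posterior under any prior, proper or improper. None of the families of $U$ given $\theta$, $T$ given $u$, and $T$ given $\theta$ becomes a location family under monotone $C^1$ changes of scale.*

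The construction reads (4) as an evolution equation in $t$. The confidence density $c_2(\cdot\,;t)$ determines both margins of the Schrödinger system, and hence determines $k(t\mid\cdot)=-\partial_tS$ up to a constant factor. The location models of Theorem 4 are the travelling waves of this evolution. We show that for (6) it has a solution for all $t\in\mathbb R$. Other flows driven by Schrödinger potentials are studied in optimal transport (e.g., Hardion and Lavenant, 2025).

## 6 Conclusion

In the exponential family models (3) and (5), the h-confidence is exact only in the normal and gamma cases, where it is a posterior. In the other cases it is an approximation at every sample size. Theorem 6 shows that a data-dependent modification can nevertheless give exact inference for both unknowns without being Bayesian.

Our results concern scalar parameters, continuous data and exactness at all levels. We have not determined which random-effects laws beyond (6) admit an exact kernel.

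## Appendix A. A functional equation

Theorems 1 and 5 lead to the same equation. It resembles the addition-type equations of Bruschi and Calogero (1990), but we use no result about them.

Let $I,J,\Sigma$ be open intervals and let $D=\{(t,x)\in I\times J:s=t+x\in\Sigma\}$. Suppose that $t,x,s$ range over all of $I,J,\Sigma$ on $D$. Let $p,q,w$ be positive and smooth, let $Y,Z$ be real analytic, and suppose that a smooth function $\Psi$ on $D$ satisfies

$$
\Psi_x-\Psi_t=p(t)q(x)w(s),\qquad \Psi_{tx}=p(t)q(x)\{Y(s)-tZ(s)\}. \tag{A1}
$$

Put $a=p'/p$, $b=q'/q$, $\rho=w'/w$, $y=Y/w$, $z=Z/w$, and

$$
E=y-tz,\qquad A=E-\rho,\qquad B=-E-\rho,\qquad \Delta=z-\rho'-E^2.
$$

For fixed $s$, the last four are polynomials in $t$. Computing $(\partial_x-\partial_t)\Psi_{tx}$ in two ways gives

$$
(a+\rho)(b+\rho)+\rho'=(b-a)E+z,\quad\text{that is,}\quad (a-A)(b-B)=\Delta. \tag{A2}
$$

The form of (A2) is preserved by translating $t$ or $x$, exchanging them, or changing both signs. It is also preserved by the tilt $(a,b,\rho)\mapsto(a+c,b+c,\rho-c)$. Differentiating (A2) in the coordinates $(t,x)$ gives

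$$
\begin{aligned}
\Delta(a'-A_t)&=B_t(a-A)^2+\Delta_t(a-A),\\
\Delta(b'-B_x)&=A_x(b-B)^2+\Delta_x(b-B),
\end{aligned} \tag{A3}
$$

where $A_x=y'-tz'-\rho'$ and $B_t=z-2\rho'-A_x$.

Call $t_1$ a *$t$-anchor* if $b=B$ on the line $t=t_1$ for an open interval of values of $s$. Call $x_1$ an *$x$-anchor* if $a=A$ on the line $x=x_1$ in the same sense. When $a$ and $b$ are rational, we allow complex anchors. If $w$ is also analytic, these relations extend to all of $\Sigma$, apart from poles. For anchors $t_1\ne t_2$ and $x_1$, they give

$$
z(s)=\frac{b(s-t_1)-b(s-t_2)}{t_1-t_2}, \tag{A4}
$$

$$
-2\rho(s)=a(s-x_1)+b(s-t_1)+(s-t_1-x_1)z(s). \tag{A5}
$$

**Lemma 7.** *Let $t_0$ be a finite endpoint of $I$, and let $x_0\in J$ with $t_0+x_0\in\Sigma$. Suppose that near $(t_0,x_0)$,*

$$
\Psi=\text{constant}-w(s)\int_{t_0}^tp(v)q(s-v)\,dv.
$$

*Then $t_0$ is a $t$-anchor. The symmetric statement holds for endpoints of $J$.*

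*Proof.* Differentiation gives $-E=\rho+b+O\{|\int_{t_0}^tp|/p(t)\}$. Since $\log|\int_{t_0}^tp|\to-\infty$ as $t\to t_0$, its derivative is unbounded. So the error term tends to zero along a sequence $t\to t_0$. □

**Lemma 8.** *Suppose that $Z$ has no zero. Then $a$ and $b$ are rational, $w$ is analytic, the poles of $a$ are $t$-anchors, and the poles of $b$ are $x$-anchors. Moreover, one of the following holds.*

*(i) $a$ and $b$ are affine and nonconstant, and there are no anchors.*

*(ii) $a$ and $b$ have only simple poles and the same finite limit at infinity. After a tilt making this limit zero,*

$$
\rho'+\rho^2=(1+a_1+b_1)z,\qquad a_1=\lim_{t\to\infty}ta(t),\quad b_1=\lim_{x\to\infty}xb(x). \tag{A6}
$$

*Proof.* For each $s$, the polynomial $\Delta$ has degree exactly two.

*Step 1: analyticity.* For fixed $s$, the equations (A3) are Riccati equations with rational coefficients, singular only at the zeros of $\Delta$. Hence $a$ and $b$ are analytic off discrete sets. Given $t_1\in I$, choose $s$ with $b$ analytic at $s-t_1$. Then

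$$
a(t)=A+\Delta/\{b(s-t)-B\} \tag{A7}
$$

is meromorphic and bounded near $t_1$, hence analytic there. The same argument applies to $b$. For fixed $t$, (A2) is the linear equation $w''+(a+b)w'+abw=(b-a)(Y-tZ)+Z$, so $w$ is analytic.

*Step 2: $a$ and $b$ are algebraic.* By (A7), both are algebraic or neither is. Suppose that neither is. Then each satisfies only one Riccati equation with rational coefficients, since the difference of two would be an algebraic relation. So the leading coefficients

$$
\mu(t)=B_t/\Delta,\qquad \tilde\mu(x)=A_x/\Delta
$$

are rational functions that do not depend on $s$. Both vanish at infinity.

Suppose that both are nonzero. For all but finitely many $s$, the poles of $\mu(t)$ differ from those of $\tilde\mu(s-t)$, and all of them are zeros of $\Delta$, with multiplicity. So each function has a single simple pole, which we translate to $0$. Then $\tilde\mu=\eta/x$ for a constant $\eta$, and $\Delta=z^2tx$. Comparing coefficients in this identity and in $A_x=\eta z^2t$ gives

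$$
y=sz/2,\qquad z-\rho'=y^2,\qquad \rho'=y',\qquad z'=-\eta z^2.
$$

These imply both $1/z=s^2/2-\eta s$ and $(1/z)'=\eta$, a contradiction.

By symmetry, it remains to consider $\mu=0$. Then $z$ is constant, $y'+\rho'=z$, $B$ depends on $x$ alone, and $A_x=z-2\rho'$.

If $\tilde\mu\ne0$, the zeros of $\Delta=(z-2\rho')/\tilde\mu(x)$ in the variable $x$ do not move with $s$. Their midpoint is $s-y/z$, so $y'=z$ and $\rho'=0$. Thus $A$ and $\Delta$ also depend on $x$ alone, and (A7) makes $a$ constant, a contradiction.

If $\tilde\mu=0$, then $A$ depends on $t$ alone, and $y'=\rho'=z/2$. By (A2), $\Delta=z/2-\{z(x-t)/2+\text{constant}\}^2$ would be a function of $t$ times a function of $x$. This is impossible.

*Step 3: rationality and anchors.* By (A7), the finite branch points of $a$ lie among those of $t\mapsto b(s-t)$ for every $s\in\Sigma$. The latter form a finite set that moves with $s$, so $a$ has none. Hence $a$ is rational, and so is $b$. Now (A2) holds for complex $t$.

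For all but finitely many $s$, the function $t\mapsto b(s-t)-B$ vanishes at each pole of $a$, to at least the order of the pole. So poles are anchors, and we count them with that multiplicity. This function is never identically zero, because $\Delta\not\equiv0$.

For a rational function $R$, the $j$th divided difference at $s-t_1,\dots,s-t_{j+1}$ is asymptotic to $R^{(j)}(s)/j!$ as $s\to\infty$, unless $R^{(j)}\equiv0$. If $z$ is constant, two $t$-anchors would make the first divided difference of $R(x)=b(x)+zx$ vanish. Then $R$ would be constant and $b-B\equiv0$. So when $z$ is constant, there is at most one anchor of each kind, counted with multiplicity, and it is real.

*Step 4: $a$ or $b$ is unbounded at infinity.* If $a$ has degree at least two at infinity, (A2) gives $b(x)=-zx+O(1)$. The symmetric statement holds for $b$. Otherwise $a=-\gamma t+O(1)$ and $b=-\delta x+O(1)$, and (A2) gives $\gamma\delta=z(\gamma+\delta)$. In all cases $z$ is constant and both functions are unbounded.

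Suppose that there is a $t$-anchor, and translate it to $0$. Write $a=\alpha/t+a_0+O(t)$, where $\alpha$ may be zero, and put $G=b'+z$. Since $b(s)=-y-\rho$, we have

$$
b(s-t)-B=b(s-t)-b(s)-zt,
$$

so $G\not\equiv0$. The coefficients of $t^0$ and $t^1$ in (A2) give, as functions of $s$,

$$
y^2-y'=(1+\alpha)G,\qquad 2yb'=(a_0-b)G-\alpha G'/2.
$$

Let $d\ge1$ be the degree of $b$ at infinity. By the second identity, $y$ is rational and $y\sim-sG/(2d)$, so $y'=O(G)$. The first identity then gives $G=O(s^{-2})$.

Hence $b(x)+zx$ is bounded at infinity and nonconstant. It therefore has a pole, which is an $x$-anchor. By symmetry, $a(t)+zt$ is bounded at infinity too. Both factors of $\Delta$ in (A2) are then bounded as $t\to\infty$, which is absurd. The case of an $x$-anchor is symmetric. So there are no anchors, and $a$ and $b$ are polynomials, of degree at most two by (A2).

If $a$ is quadratic, then $b=c-zx$ for a constant $c$, and $a=A+\Delta/\omega$ with $\omega=c-zs+y+\rho$. The coefficients of $a$ are free of $s$. Those of $t^2$ and $t$ show that $\omega$ and $y$ are constant, so $\rho'=z$. The constant coefficient then shows that $\rho$ is constant, a contradiction. The same applies to $b$, and (i) follows.

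*Step 5: $a$ and $b$ are bounded at infinity.* Expand (A2) as $t\to\infty$ with $s$ fixed. The terms of order $t$ show that the two limits agree. After the tilt, the constant terms give (A6).

It remains to exclude multiple poles. Suppose that $a$ has a pole of order at least two at $t_1$. By Step 3, $z(s)=-b'(s-t_1)$. An order of three or more would also give $b''\equiv0$, hence $b\equiv0$ and $z\equiv0$. So all poles of $a$, and likewise of $b$, have order at most two.

Since $z\ne0$, the function $b$ has a pole $x_1$. Let $a_*\neq0$ and $b_*$ be the coefficients of the double poles at $t_1$ and $x_1$, where $b_*$ may be zero. By (A5), $\rho$ is rational and $-2\rho$ has double-pole coefficient $a_*+3b_*$ at $t_1+x_1$. The pole of $z$ there has order at most three, so (A6) forces $a_*+3b_*=0$. Thus $b_*\ne0$, and by symmetry $b_*+3a_*=0$. This contradiction proves (ii). □

## Appendix B. Proofs

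### B.1 Proof of Theorem 1 and Corollary 2

*Sufficiency.* In cases (a) and (b), monotone changes of scale give $T=\theta+\varepsilon_1$ and $U=\theta+\varepsilon_2$. Then $H(u;t)$ is the distribution function of $\varepsilon_2-\varepsilon_1$ at $u-t$, which is exact.

*Derivatives of the PD.* Put $\Sigma=I+J$, $s=t+u$ and $w=1/(p*q)$. The functions $1/p$, $1/q$ and $w$ are locally bounded. Locally uniformly on $I$ and $J$, the functions $e^{\theta t-K(\theta)}$ and $e^{\theta u-L(\theta)}$ are $O(e^{-\epsilon|\theta|})$ for some $\epsilon>0$. The latter is log-concave in $\theta$, so it has finite variation. Hence

$$
Z(s)=\int_\Theta e^{\theta s-K-L}\,d\theta>0,\qquad Y(s)=\int_\Theta(s-L')e^{\theta s-K-L}\,d\theta
$$

converge absolutely and are analytic on $\Sigma$. Define the positive functions

$$
\varphi(t,u)=\int e^{\theta u-L}\,C(d\theta;t),\qquad \psi(t,u)=\int e^{\theta t-K}\,\partial_\theta P_\theta(U>u)\,d\theta.
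$$

All $u$-derivatives of $\varphi$ and all $t$-derivatives of $\psi$ are locally bounded.

The signed measure $C(d\theta;t')-C(d\theta;t)$ has total mass zero, including any atoms. Its distribution function in the interior of $\Theta$ is $-\int_t^{t'}m_\theta$. Fubini's theorem and integration by parts therefore give

$$
H_u=q\varphi,\qquad H_t=-p\psi,\qquad \varphi_t=p\,(Y-tZ),\qquad \psi_u=-q\,(Y-tZ), \tag{B1}
$$

each in integrated form. In particular, $\varphi$ and $\psi$ are continuous.

*Consequence of exactness.* Assume marginal exactness. The sum $T+U$ is complete and sufficient, so $H(U;T)$ is uniform given $T+U=s$ for almost every $s$. Since $t\mapsto H(s-t;t)$ is continuous and strictly decreasing,

$$
H(s-t;t)=w(s)\int_t^\infty p(v)q(s-v)\,dv. \tag{B2}
$$

Differentiating in $t$ at Lebesgue points gives

$$
\varphi(t,u)/p(t)+\psi(t,u)/q(u)=w(t+u)\quad\text{a.e.} \tag{B3}
$$

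*Smoothness.* Integrate (B3) against a nonzero test function $\chi(u)\ge0$, and write $\varphi_\chi=\int\chi\varphi\,du>0$. We obtain $\varphi_\chi/p=G$ almost everywhere, with $G$ smooth. A zero of $G$ would contradict the local integrability of $p$. By (B1), $\varphi_\chi'$ is $p=\varphi_\chi/G$ times a smooth function. So $\varphi_\chi$ is smooth, and $p$ has a smooth positive version.

The same holds for $q$, and then for $w$ by (B1) and (B3). Thus $\Psi(t,x)=H(x;t)$ satisfies (A1). By (B2) and Lemma 7, all finite endpoints of $I$ and $J$ are anchors.

*Identification.* In case (i) of Lemma 8, $I=J=\mathbb R$, and $\log p$ and $\log q$ are quadratic. This is (a).

In case (ii), shift $\theta$ so that $a$ and $b$ vanish at infinity. Then $p$ and $q$ are comparable to powers at any infinite endpoint. After a change of signs, $\Theta$ contains a negative number, so $I$ and $J$ are bounded below. Translate both left endpoints to $0$.

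Write $p(t)=t^\alpha p_0(t)$ and $q(u)=u^\beta q_0(u)$, with $p_0,q_0$ analytic and positive at $0$. Integrability gives $\alpha,\beta>-1$. For small $s$,

$$
\frac1{w(s)}=s^{\alpha+\beta+1}\int_0^1v^\alpha(1-v)^\beta p_0(sv)q_0(s-sv)\,dv.
$$

So $s\rho(s)\to-(\alpha+\beta+1)$ as $s\downarrow0$, and (A5) gives $s^2z(s)\to\alpha+\beta+2>0$.

A second anchor of either kind would give $z=O(1/s)$ by (A4) or its mirror image, since all poles are simple. Hence $0$ is the only anchor of each kind. It follows that $I=J=(0,\infty)$, $a=\alpha/t$ and $b=\beta/u$. This is (b).

Corollary 2 follows because a cumulant function is of normal or affine gamma type whenever a positive multiple of it is. □

### B.2 Proof of Lemma 3

The PD has density $k(t\mid u)\int c_0(\theta;t)f_\theta(u)\,d\theta$. So (4) is equivalent to $H=S$, which is conditionally exact.

Conversely, assume conditional exactness and (M). If $H(u;\cdot)$ is differentiable and has a critical point $t_1$, then

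$$
P\{|H(u;T)-H(u;t_1)|\le\delta\mid u\}/\delta\to\infty\quad\text{as }\delta\downarrow0,
$$

contrary to uniformity. By Darboux's theorem, $H(u;\cdot)$ is therefore monotone under either alternative in (M). Uniformity then forces it to equal $S(u,\cdot)$ or $1-S(u,\cdot)$. By continuity, the same choice holds for all $u$. The second is impossible, since $H$ increases in $u$. □

### B.3 Proof of Theorem 4

We need uniqueness for the Schrödinger system. The result and the truncation argument are standard in optimal transport (see Nutz, 2022).

**Lemma 9.** *Let $P$ and $Q$ be probability measures on a product space with the same margins. If $dQ/dP=e^{\varphi(\theta)+\psi(u)}$ with $\varphi,\psi$ finite, then $P=Q$.*

*Proof.* Let $\varphi_N,\psi_N$ be the truncations to $[-N,N]$. The function $(\varphi_N+\psi_N)(e^{\varphi+\psi}-1)$ is nonnegative. Its $P$-integral is zero because the margins agree. It therefore vanishes almost surely for every $N$, so $\varphi+\psi=0$ almost surely. □

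In Theorem 4 we have $c_1=f$. Under exactness, Lemma 3 shows that the densities $fc_2$ and $c_0fk$ have the same margins for each $t$. By Lemma 9, $c_0(\theta;t)=r(u,t)$ for almost all $(\theta,u)$, so the continuous function $r$ depends only on $t$. Hence $S_u+r(t)S_t=0$, and $S$ is a function of $u-\xi(t)$, where $\xi'=1/r$. This is the stated independence.

Conversely, on the scale $\xi(T)$ we have $c_0=r=1$ and $\int f_\theta(u)\,d\theta=1$, so (4) holds. □

### B.4 Proof of Theorem 5

Put $M(\sigma)=\int g(u)e^{\sigma u-\kappa(u)}\,du$, so that $m_\theta(t)=p(t)M(\theta+t)e^{-\Lambda(\theta)}$. Since $m_\theta$ is integrable and $M$ is convex, $M$ is finite on $\Theta+I$. It is analytic and strictly log-convex there.

The law $f_\theta(\cdot\mid t)$ increases stochastically in $\theta+t$, and the CD increases stochastically in $t$. Hence $H(u;\cdot)$ is nonincreasing. By completeness of $\{f_\theta\}$, marginal exactness gives $H(u;\cdot)=S(u,\cdot)$ for almost every $u$, and then for every $u$ by continuity. So the two kinds of exactness agree.

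Cases (a) and (b) are exact by Theorem 4, applied on logarithmic scales in case (b). Now assume exactness.

*Step 1: reduction to (A1).* Let $\psi(\theta,t)=c(\theta;t)/M(\theta+t)$. Condition (4) reads

$$
\hat\psi(u,t):=\int_\Theta\psi(\theta,t)e^{\theta u}\,d\theta=\frac{e^{-ut}}{g(u)}\int_t^\infty\{v-\kappa'(u)\}p(v)e^{uv}\,dv.
$$

In particular, $g$ is analytic on $\Omega$, and

$$
(\partial_t+u)\hat\psi=p(t)\{\kappa'(u)-t\}/g(u).
$$

Integrate this against a test function $\chi(t)$ with $\int\chi p=\int t\chi p=0$. The right side vanishes, so uniqueness of Laplace transforms gives $\int\chi(\psi_t-\psi_\theta)\,dt=0$ on $\Theta$. Thus, for each $\theta$, the function $\psi_t-\psi_\theta$ is a linear combination of $p(t)$ and $tp(t)$. Equivalently,

$$
\partial_\theta c-\partial_tc=p(t)M(\theta+t)\{Y(-\theta)-tZ(-\theta)\} \tag{B4}
$$

for some functions $Y,Z$. These are analytic, because the left side is analytic in $\theta$.

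Since $\partial_tc=-\partial_\theta m_\theta$, equation (B4) gives $\partial_\theta c=pG$, and also $\partial_t(pG)=-\partial_\theta^2m_\theta=pG_1$, with $G,G_1$ analytic in $t$. There is a $\theta$ with $G(\theta,\cdot)\not\equiv0$, for otherwise the CD would be uniform on $\Theta$ for all $t$. So $p'/p=(G_1-G_t)/G$ is meromorphic on $I$. It has no pole because $\log p$ is continuous. Hence $p$ is analytic.

Set

$$
s=-\theta,\quad x=s-t,\quad q(x)=M(-x),\quad w(s)=e^{-\Lambda(-s)},\quad \Psi(t,x)=C(-s;t),
$$

with $\Sigma=-\Theta$ and $J=\Sigma-I$. Then (A1) holds, and finite endpoints of $I$ are anchors by Lemma 7. Note that $b'>0$ and $\rho'(s)=-\Lambda''(-s)<0$.

*Step 2: the case $Z\not\equiv0$.* Apply Lemma 8 on a subinterval of $\Sigma$ where $Z\ne0$. The resulting identities extend by analyticity. In case (i), $I=\mathbb R$, and $\log p$ and $\log M$ are quadratic. So $\kappa$ is quadratic and $ge^{-\kappa}$ is Gaussian, which gives (a).

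In case (ii), shift $U$ so that $a$ and $b$ vanish at infinity. As in B.1, we may change signs and translate so that $\inf I=0$. The nonconstant function $b$ has a pole, so (A5) is available.

Suppose that there is a second $t$-anchor. By (A4), $z$ is rational with simple poles, and $s^2z\to b_1$ at infinity. By (A5), $\rho$ is rational with simple poles, and $-2s\rho\to a_1+2b_1$. By (A6), every residue of $\rho$ equals one. So $w$ is a polynomial of degree $-a_1/2-b_1$.

If $I$ is bounded, then $\Omega=\mathbb R$. The identity $w(-\theta)\int g(u)e^{\theta u}\,du=1$ says that $w(d/du)g$ is the point mass at $0$. This contradicts the smoothness of $g$.

If $I=(0,\infty)$, then $p(t)\asymp t^{a_1}$ at infinity. Since $\Omega$ is open, $\Omega=(-\infty,0)$ and $a_1\ge-1$. Also, $\Theta$ is unbounded above and $M(\sigma)\asymp\sigma^{b_1}$. As $\theta\to\infty$,

$$
\theta^{a_1/2+b_1}\asymp e^{\Lambda(\theta)}\ge\int_\theta^{2\theta}p(t)M(\theta+t)\,dt\asymp\theta^{a_1+b_1+1}.
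$$

This gives $a_1\le-2$, a contradiction.

So $0$ is the only $t$-anchor, $I=(0,\infty)$ and $p\propto t^\alpha$. Then $r=t/|u|$, and Laplace uniqueness in (4) gives $c(\theta;t)=t\pi(\theta)m_\theta(t)$ for some $\pi>0$. Differentiating in $t$ gives

$$
\{1+t\pi(\theta)\}\,(M'/M)(\theta+t)=\Lambda'(\theta)-(1+\alpha)\pi(\theta).
$$

Hence $M(\sigma)\propto(\sigma-\sigma_0)^\beta$, with $\beta<0$ by log-convexity. Inverting the transform gives $ge^{-\kappa}\propto|u|^{-\beta-1}e^{-\sigma_0u}$. Since $e^\kappa\propto|u|^{-\alpha-1}$, this is (b).

*Step 3: the case $Z\equiv0$.* Now $A,B,\Delta$ depend only on $s$. We claim that $\rho'$ is constant or a multiple of $(s-s_0)^{-2}$.

If $a$ is constant, then (A2) and $b'>0$ force $A=a$ and $\Delta=0$. So $\rho'=-(a+\rho)^2$, and the claim holds.

If $a$ is nonconstant, then $\Delta$ has no zero. For each $s$, (A3) expresses $a'$ as a polynomial in $a$, and $b'$ as a polynomial in $b$, with constant coefficients. These polynomials are unique, so $\mu=B'/\Delta$ and $\tilde\mu=A'/\Delta$ are constants. Then

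$$
-2\rho'=(\mu+\tilde\mu)\Delta,\qquad 2y'=(\tilde\mu-\mu)\Delta,\qquad 2y^2=(\mu+\tilde\mu-2)\Delta.
$$

If $\mu+\tilde\mu\ne2$, then $y$ has no zero, and $y'$ and $\rho'$ are constant multiples of $y^2$. So $1/y$ is affine, and the claim holds.

If $\mu+\tilde\mu=2$, then $y=0$ and $\Delta=B'=-\rho'>0$. By (A7), $a'=\Delta b'/(b-B)^2>0$. A log-convex function has no integrable exponential tilt on $\mathbb R$, so $I$ has a finite endpoint $t_0$. As $t_0$ is an anchor, $b(s-t_0)=B(s)$ and $b'(s-t_0)=\Delta$. Now (A7) gives $a(t)=-1/(t-t_0)+O(1)$, which makes $p$ nonintegrable. This proves the claim.

Since $\rho'(s)=-\Lambda''(-s)$, the claim shows that $U$ is normal or affine gamma. Apply the proof of Theorem 4, on the logarithmic scale in the gamma case. It gives $r(u,t)=r_0(t)$ or $r(u,t)=r_0(t)/|u-u_0|$, respectively, where $u_0$ is the endpoint of $\Omega$.

The identity $\partial_tc_2=-\partial_uk$ reads $\partial_tr+(u+a)r=\kappa'(u)-t$. So $\kappa'$ is affine in $u$ in the first case, and affine in $1/(u-u_0)$ in the second. These are (a) and (b). □

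### B.5 Proof of Theorem 6

Put $\lambda=c_1/f$. It equals one outside a compact set, so $1/V\le\lambda\le V$ for some $V\ge1$. Choose $W=[-R,R]$ such that $e(\cdot,u)=0$ for $u\notin W$. Then $\int f_\theta(u)\,d\theta$ lies in $[1/V,V]$, and equals one for $u\notin W$.

For a probability measure $\nu$ on $\mathbb R$, put $c_\nu(\theta)=\int c_1(\theta;u)\,\nu(du)$ and consider the system

$$
\pi(\theta)=\frac{c_\nu(\theta)}{\int f_\theta(u)r(u)^{-1}\,\nu(du)},\qquad r(u)=\int\pi(\theta)f_\theta(u)\,d\theta,\qquad r(0)=1. \tag{B5}
$$

*Step 1: bounds that do not depend on $\nu$.* First let $\nu=\sum_i\nu_i\delta_{u_i}$ have finite support. The function

$$
\mathbf x\mapsto\int c_\nu(\theta)\log\Big\{\sum_i\nu_if_\theta(u_i)e^{x_i}\Big\}\,d\theta-\sum_i\nu_ix_i
$$

is unchanged by adding a constant to all $x_i$. It is at least $\max_ix_i-\sum_i\nu_ix_i$ minus a constant, so it attains its minimum. The first-order conditions give the first two equations of (B5), with $r(u_i)=e^{-x_i}$. Rescaling gives the third.

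For each $\theta$, the value $\pi(\theta)$ is a weighted average of the numbers $\lambda(\theta,u_i)r(u_i)$. Let $r_-$ and $r_+$ be the minimum and maximum of $r$ on $W$. We claim that

$$
r_-/V\le\pi\le Vr_+. \tag{B6}
$$

Suppose that $r^*=\max_{u_i\notin W}r(u_i)$ exceeds $Vr_+$. Then $\pi\le r^*$, while $r^*$ is a Gaussian average of $\pi$. So $\pi\equiv r^*$, and $r_+\ge r^*/V$, a contradiction. Hence all the numbers $\lambda(\theta,u_i)r(u_i)$ are at most $Vr_+$. The lower bound is proved in the same way.

Choose $R'$ such that $\int_{|\theta|>R'}f_\theta(u)\,d\theta\le1/(2V)$ on $W$. If $r(u^*)=r_+$ with $u^*\in W$, then (B6) gives

$$
\int_{-R'}^{R'}\pi(\theta)f_\theta(u^*)\,d\theta\ge r_+/2.
$$

So $r_-\ge\delta r_+/2$, where $\delta$ is the ratio of the minimum to the maximum of $f$ on $[-R',R']\times W$. Since $r_-\le1\le r_+$,

$$
\delta/(2V)\le\pi\le2V/\delta. \tag{B7}
$$

It follows that $r$, $1/r$, $r'$ and $r''$ are bounded on $\mathbb R$, uniformly in $\nu$.

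*Step 2: general $\nu$.* Let $\nu^{(n)}\to\nu$ weakly, and suppose that each $\nu^{(n)}$ has a solution satisfying (B7). Along a subsequence, the functions $r$ converge locally in $C^1$. The functions $\pi$ then converge pointwise, and dominated convergence shows that the limit solves (B5) for $\nu$. So every $\nu$ has a solution satisfying (B7).

This solution is unique. Indeed, any solution gives a measure $\pi fr^{-1}\,d\theta\,\nu(du)$ with margins $c_\nu$ and $\nu$. Lemma 9 determines $\pi$ up to a factor, which is fixed by $r(0)=1$. Write $(\pi_\nu,r_\nu)$ for the solution. The subsequence argument now shows that $\nu\mapsto r_\nu$ is continuous from weak convergence to local $C^1$ convergence.

*Step 3: the flow.* We seek maps $X_t:\mathbb R\to\mathbb R$, $t\in\mathbb R$, such that

$$
\partial_tX_t(x)=1/r_{\nu_t}(X_t(x)),\qquad X_0(x)=x, \tag{B8}
$$

where $\nu_t$ is the image of $\nu_0$ under $X_t$. Construct approximate solutions by freezing $\nu_t$ on successive time intervals of length $1/n$, moving away from $t=0$ in both directions.

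By Step 1, the velocity fields are uniformly bounded and uniformly Lipschitz. So the approximations are equicontinuous on compact sets of $(t,x)$, and a subsequence converges locally uniformly. By Step 2, the limit satisfies (B8). Its velocity field and the $u$-derivative of that field are jointly continuous. Hence $X_t$ is an increasing diffeomorphism, and $X_t^{-1}(u)$ is $C^1$ in $(t,u)$.

Define $S(u,t)=\nu_t((-\infty,u])$. It is $C^1$, with $c_2=S_u>0$ and

$$
k(t\mid u):=-S_t=c_2(u;t)/r_{\nu_t}(u)>0.
$$

The speed in (B8) is bounded below, so $S$ decreases from $1$ to $0$ as $t$ runs over $\mathbb R$. Thus $k$ is a probability kernel, and the model is regular. In this model,

$$
c(\theta;t)=c_{\nu_t}(\theta),\qquad m_\theta(t)=\int f_\theta(u)\,r_{\nu_t}(u)^{-1}\,\nu_t(du).
$$

So $c_0(\cdot\,;t)=\pi_{\nu_t}$ and $r(\cdot,t)=r_{\nu_t}$. The second equation of (B5) is now (4), which proves (a).

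*Step 4: proof of (b).* Suppose that the CD is a posterior, or that $T$ given $\theta$ is a transformed location family. Then $c_0$ is a function of $\theta$ times a function of $t$, and by (4), $r(u,t)$ factorizes too. If the PD is a posterior, or $T$ given $u$ is a transformed location family, then $r$ factorizes directly.

In each case, $r(0,t)=1$ shows that $r$ is free of $t$. The Gaussian convolution of the bounded function $\pi_{\nu_t}-\pi_{\nu_0}$ then vanishes for $u>R$. By analyticity it vanishes everywhere, so $c_0=\pi(\theta)$ is also free of $t$.

Let $\xi'=r$ and $\Pi'=\pi$. The equation $S_u+rS_t=0$ shows that $T-\xi(U)$ is independent of $U$, with a fixed law. The equation $\partial_\theta C+\pi\,\partial_tC=0$ shows that the law of $T-\Pi(\theta)$ is free of $\theta$. Hence the characteristic function of $\xi(U)-\Pi(\theta)$ is free of $\theta$ near the origin.

This characteristic function is entire, because $\xi$ is Lipschitz and $U$ has Gaussian tails. So it is free of $\theta$ everywhere, and $U$ given $\theta$ is a transformed location family.

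It remains to exclude this last possibility. In such a family, $\lambda$ is a function of $\theta$ times a function of $u$. Since $\lambda=1$ outside a compact set, $\lambda\equiv1$. This means that $e_\theta+e_u=0$, and compact support gives $e\equiv0$. □
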